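# On the Nondegeneracy of Clarke Hessians of Spectral Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a spectral function of real symmetric $m\times m$ matrices, and let $s_F$ be its restriction to the diagonal matrices. The Clarke subgradients of $F$ are determined by those of $s_F$. We show that this principle fails at the second order, and we measure the failure. Suppose that $F$ is $C^{1,1}$ near $Z$, that $\nabla F(Z)$ and $Z$ have the same eigenspaces, and that every Clarke Hessian of $s_F$ at $\lambda(Z)$ is nondegenerate. For $m\ge3$, a Clarke Hessian of $F$ at $Z$, which is a form in $m(m+1)/2$ variables, can still have rank at most $2m-1$, even when $F$ is semialgebraic. Its rank is never less than $\lfloor m/2\rfloor+1$. Under the same assumptions, we determine exactly which eigenvalue multiplicities and signs force all the Clarke Hessians of $F$ at $Z$ to be nondegenerate.

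*Keywords:* Spectral function, generalized Hessian, Clarke Jacobian, inverse function theorem, nonsmooth analysis

*Mathematics Subject Classification:* Primary: 49J52, 15A18. Secondary: 90C31, 26B10

## 1. Introduction

This paper concerns the limits of the rule by which the nonsmooth analysis of a function of eigenvalues reduces to diagonal matrices. Ciligot-Travain and Traore [3] proved this rule for the Clarke subgradients of lower semicontinuous functions. Their key step is that taking convex hulls commutes with passing from invariant sets of vectors to invariant sets of matrices. We ask what survives when the convex hull is formed from Hessians instead of gradients.

We need a few definitions. The orthogonal group $\mathbf O(m)$ acts on the space $\mathbf S(m)$ of real symmetric matrices by $O\star X=OX\,{}^tO$. A function $F$ on $\mathbf S(m)$ is *spectral* if it is invariant under this action. In that case $F=s_F\circ\lambda$, where $s_F=F\circ\operatorname{diag}$ and $\lambda(X)$ lists the eigenvalues of $X$ in decreasing order. For $F$ lower semicontinuous and finite at $Z$, Theorem 5.8 of [3] reads
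$$\overline\partial F(Z)=\{O\star\operatorname{diag}y \mid y\in\overline\partial s_F(\lambda(Z)),\ Z=O\star\operatorname{diag}\lambda(Z)\}.\tag{1}$$

**Definition 1.1 (Clarke Hessians, [12]).** Let $h$ be $C^{1,1}$ near $z$, that is, differentiable with Lipschitz gradient. The set $\overline\partial^2h(z)$ is the convex hull of the limits of $\nabla^2h(x_k)$, where $x_k\to z$ and $\nabla h$ is differentiable at $x_k$. Its elements, viewed as quadratic forms, are the *Clarke Hessians* of $h$ at $z$. A set of forms is *nondegenerate* if each of its elements is.

Nondegeneracy of $\overline\partial^2h(z)$ is the hypothesis of Clarke's inverse function theorem [4, Theorem 7.1.1] for $\nabla h$. It is also a standard hypothesis for the nonsmooth Newton method [19].

**Definition 1.2.** A spectral function $F$ is *diagonally nondegenerate* at $Z$ if it is $C^{1,1}$ near $Z$, the set $\overline\partial^2s_F(\lambda(Z))$ is nondegenerate, and $\nabla F(Z)$ has the same eigenspaces as $Z$.

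The last condition is automatic when $Z$ is scalar. For $C^2$ functions, diagonal nondegeneracy is equivalent to nondegeneracy of $\nabla^2F(Z)$, by the formula of Lewis and Sendov [16]. For $C^{1,1}$ functions it is still necessary for nondegeneracy of $\overline\partial^2F(Z)$ (Lemma 2.1).

We obtain two main results. First, we attach signs to a diagonally nondegenerate function and find all the multiplicities and signs for which the condition is sufficient (Theorem 4.4). It always is for $m\le2$, and semialgebraic counterexamples begin at $m=3$.

Secondly, for $m\ge3$, we show that the least possible rank of a Clarke Hessian of a diagonally nondegenerate function lies between $\lfloor m/2\rfloor+1$ and $2m-1$ (Theorem 5.3). This determines its order of growth, but not its exact value. We also show that, for $m\ge3$, formula (1) has no analogue for Clarke Hessians (Corollary 5.4).

We now review earlier work. The gradient formula and the locally Lipschitz case of (1) are due to Lewis [14], [15]; see [17] for Jordan algebras. Qi and Yang [18] transferred $C^{1,1}$ regularity and semismoothness of the gradient. The closest results on generalized Jacobians are those of Chen, Qi and Tseng [2], for maps acting on each eigenvalue separately, and of Ding, Sun, Sun and Toh [7], for general spectral operators. Drusvyatskiy and Kempton [8, Remark 5.5] point out the difficulty that multiple eigenvalues cause for Mordukhovich's generalized Hessian. Twice epi-differentiability is studied in [6].

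The definite case of Theorem 4.4 is essentially Davis's convexity theorem [5], whose extension to monotone maps is treated in [20]. Our examples are necessarily indefinite. Without any symmetry, it is known that a bi-Lipschitz map can have a singular Clarke Jacobian [13].

## 2. Preliminaries and notations

We use the Euclidean and Frobenius scalar products. The value of a quadratic form $q$ at $x$ is $q[x]$, and $q(x,x')$ is the associated bilinear form.

By invariance, we may always take $Z=\operatorname{diag}z$ with $z=\lambda(Z)$. Let $\delta=(m_1,\dots,m_p)$ list the multiplicities of $Z$. They divide $\{1,\dots,m\}$ into $p$ blocks. As in [3], $\mathbf S(\delta)$, $\mathbf O(\delta)$ and $\mathbf P(\delta)$ denote the block diagonal symmetric, orthogonal and permutation matrices.

Let $V_0\subset\mathbb R^m$ consist of the vectors that are constant on each block. For $1\le b\le p$, let $V_b$ consist of the vectors of zero sum supported in block $b$, and $\mathbf S_b$ of the traceless symmetric matrices supported in that block. Then
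$$\mathbb R^m=V_0\oplus V_1\oplus\dots\oplus V_p,\qquad \mathbf S(\delta)=\operatorname{diag}V_0\oplus\mathbf S_1\oplus\dots\oplus\mathbf S_p.$$
We write $d_OH\in\mathbb R^m$ for the diagonal of ${}^tO\star H$. If $O\in\mathbf O(\delta)$, then $d_O\mathbf S_b\subset V_b$, and $d_O\operatorname{diag}x=x$ for $x\in V_0$.

Let $F$ be spectral and put $f=s_F$. By [14], $F$ is differentiable at $O\star\operatorname{diag}x$ exactly when $f$ is differentiable at $x$, and
$$\nabla F(O\star\operatorname{diag}x)=O\star\operatorname{diag}\nabla f(x).\tag{2}$$
Birkhoff's theorem expresses the matrix $(O_{ij}^2)$ as a convex combination $\sum\alpha_PP$ of permutation matrices. For $X=O\star\operatorname{diag}x$ and $X'=\operatorname{diag}x'$, this gives
$$\|X-X'\|^2=\sum\alpha_P\|Px-x'\|^2,\qquad \|\nabla F(X)-\nabla F(X')\|^2=\sum\alpha_P\|\nabla f(Px)-\nabla f(x')\|^2.\tag{3}$$
After multiplying $f$ by a smooth symmetric cutoff, we recover the known fact that $F$ is $C^{1,1}$ near $Z$ if and only if $f$ is $C^{1,1}$ near $z$. We assume this from now on.

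Set $K=\overline\partial^2f(z)$. This set is compact, convex and $\mathbf P(\delta)$-invariant. For $x_i\ne x_j$, put
$$\Gamma_{ij}(x)=\frac{\partial_if(x)-\partial_jf(x)}{x_i-x_j}.$$
Let $\mathcal L$ be the set of limits $(q,\Gamma)$ of pairs $(\nabla^2f(x_k),\Gamma(x_k))$, where $x_k\to z$ and each $x_k$ has distinct coordinates.

**Lemma 2.1.** *The set $\overline\partial^2F(Z)$ is the convex hull of the forms*
$$H\mapsto q[d_OH]+\sum_{i\ne j}\Gamma_{ij}\,({}^tO\star H)_{ij}^2,\qquad (q,\Gamma)\in\mathcal L,\quad O\in\mathbf O(\delta).\tag{4}$$
*Here $q\in K$, and for distinct $i,j$ in the same block,*
$$\Gamma_{ij}\in\{\tfrac12q'[e_i-e_j]\mid q'\in K\}.\tag{5}$$
*Every element of $\overline\partial^2F(Z)$ is the direct sum of a form on $\mathbf S(\delta)$ and the fixed form $\sum\Gamma_{ij}(z)H_{ij}^2$ on $\mathbf S(\delta)^\perp$. The latter is nondegenerate exactly when $\nabla F(Z)$ and $Z$ have the same eigenspaces. Finally, if $\overline\partial^2F(Z)$ is nondegenerate, so is $K$.*

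**Proof.** Definition 1.1 is unchanged if the points $x_k$ are required to avoid a given null set [9]. We may therefore use only matrices with simple spectrum. Over these matrices, $(O,x)\mapsto O\star\operatorname{diag}x$ is a local diffeomorphism. Thus $\nabla F$ is differentiable at $O\star\operatorname{diag}x$ exactly when $\nabla f$ is differentiable at $x$. Differentiating (2) gives, as in [16], the form (4) with the pair $(\nabla^2f(x),\Gamma(x))$.

Let $\sigma$ exchange two indices $i,j$ of one block. Then
$$\nabla f(x)-\nabla f(\sigma x)=\Gamma_{ij}(x)(x-\sigma x).$$
By the mean value theorem [4, Proposition 2.6.5], the left side is the image of $x-\sigma x$ under a convex combination of Clarke Hessians at points of $[x,\sigma x]$. Hence $\Gamma_{ij}(x)$ is bounded near $z$, and upper semicontinuity of $\overline\partial^2f$ gives (5).

If $O_k\star\operatorname{diag}x_k\to Z$ and $x_k\to z$, every cluster point of $(O_k)$ belongs to $\mathbf O(\delta)$. This proves the first assertion. For indices in different blocks, $\Gamma_{ij}=\Gamma_{ij}(z)$ depends only on the two blocks, which gives the assertions about $\mathbf S(\delta)^\perp$.

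Each $q\in K$ is a convex combination of first components of elements of $\mathcal L$. The corresponding combination of forms (4), with $O=\mathrm I$, has $q$ as a direct summand. This proves the last assertion. □

Suppose now that $K$ is nondegenerate. Averaging over $\mathbf P(\delta)$ produces an invariant form $q_0\in K$. The nonzero spaces $V_b$, $b\ge1$, are nontrivial, irreducible and pairwise inequivalent representations of $\mathbf P(\delta)$. Consequently,
$$q_0=q_0|_{V_0}\oplus\bigoplus_{m_b\ge2}\gamma_b\|\cdot\|^2_{V_b},\qquad\gamma_b\ne0.\tag{6}$$

**Definition 2.2 (Type).** The *type* of $F$ at $Z$ consists of the signature of $q_0|_{V_0}$ and the signs $\varepsilon_b$ of the numbers $\gamma_b$.

Signature is constant on a convex set of nondegenerate forms, so the type does not depend on $q_0$.

**Lemma 2.3.** *Suppose that $K$ is nondegenerate, and let $\sigma\in\mathbf P(\delta)$ satisfy $\sigma^2=\mathrm I$. On each eigenspace of $\sigma$, every $q\in K$ is nondegenerate and has the same signature as $q_0$. In particular, in (4), $\Gamma_{ij}$ has sign $\varepsilon_b$ when $i,j$ lie in block $b$.*

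**Proof.** The form $\frac12(q+q\circ\sigma)$ belongs to $K$, and it is the direct sum of the restrictions of $q$ to the eigenspaces. These restrictions are therefore nondegenerate, and their signatures are constant on $K$. For the last assertion, take a transposition and use (5). □

## 3. A construction

We first build functions whose Hessians vary while the limiting quotients $\Gamma_{ij}$ stay fixed. The slowly varying cutoff used below is a standard device. For the realization of convex sets as Clarke Jacobians, without symmetry, see [1].

To an invariant form $q_0$ as in (6), we associate the following form on $\mathbf S(\delta)$:
$$Q_0\Big[\operatorname{diag}x+\sum_bH_b\Big]=q_0[x]+\sum_{m_b\ge2}\gamma_b\|H_b\|^2,\qquad x\in V_0,\quad H_b\in\mathbf S_b.$$
If $\Gamma_{ij}=\gamma_b$ throughout each block $b$, the restriction of (4) to $\mathbf S(\delta)$ is
$$Q_0+(q-q_0)\circ d_O.\tag{7}$$

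**Proposition 3.1.** *Let $m\ge2$. Let $q_0$ be a $\mathbf P(\delta)$-invariant form on $\mathbb R^m$, and let $\mathcal N$ be a nonempty finite $\mathbf P(\delta)$-invariant set of forms. Put*
$$K_0=\operatorname{co}\big(\{q_0\}\cup(q_0+\mathcal N)\big),\qquad \widetilde K_0=\operatorname{co}\{Q_0+(q-q_0)\circ d_O\mid q\in K_0,\ O\in\mathbf O(\delta)\}.$$

*(a) There is a spectral function $F$, $C^{1,1}$ near $Z$, such that $\nabla F(Z)=Z$, $\overline\partial^2s_F(z)=K_0$ and $\overline\partial^2F(Z)|_{\mathbf S(\delta)}=\widetilde K_0$.*

*(b) Suppose that every form in $\mathcal N$ is degenerate, and let $\epsilon>0$. There is a semialgebraic spectral function $F$, $C^{1,1}$ near $Z$, such that $\nabla F(Z)=Z$, every element of $\overline\partial^2s_F(z)$ is within $\epsilon$ of $K_0$, and $\overline\partial^2F(Z)|_{\mathbf S(\delta)}\supset\widetilde K_0$.*

**Proof.** Fix a piecewise polynomial $C^2$ function $\eta:[0,\infty)\to[0,1]$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For $n\in\mathcal N$ and an integer $k\ge1$, set
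$$\chi_k(y)=\eta(\|y\|^{1/k}),\qquad \phi_{n,k}(y)=\tfrac12\chi_k(y)\,n[y].$$
Uniformly in $y$, we have $\|y\|\|\nabla\chi_k(y)\|+\|y\|^2\|\nabla^2\chi_k(y)\|=O(1/k)$. Hence
$$\nabla^2\phi_{n,k}(y)=\chi_k(y)\,n+O(1/k),\qquad\nabla^2\phi_{n,k}(0)=n.\tag{8}$$
In both cases we take $F(X)=\varphi(\lambda(X)-z)$, where
$$\varphi(x)=\langle z,x\rangle+\tfrac12q_0[x]+\sum_{P\in\mathbf P(\delta)}\psi(Px)$$
and $\psi$ is specified below. Since $\varphi$ is invariant, $s_F(z+x)=\varphi(x)$ for small $x$. The first two terms of $\varphi$ contribute exactly $\gamma_b$ to the quotients $\Gamma_{ij}$ in block $b$.

(a) Choose $c\in\mathbb R^m$ with distinct coordinates, and a sequence $(n_k)$ taking each value in $\mathcal N$ infinitely often. Put
$$\psi(x)=\sum_{k\ge k_0}16^{-k}\phi_{n_k,k}\big(4^k(x-2^{-k}c)\big).$$
For large $k_0$, the supports of the terms and their images under $\mathbf P(\delta)$ are pairwise disjoint. Thus $\varphi$ is $C^{1,1}$, and (8) gives $\overline\partial^2\varphi(0)=K_0$.

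On the support of the $k$th term, its gradient is $O(4^{-k})$, while all differences of coordinates have order $2^{-k}$. So all limiting quotients in block $b$ equal $\gamma_b$. Lemma 2.1 and (7) finish this case.

(b) For each $n\in\mathcal N$, choose a unit vector $a_n$ in its kernel. Choose a nonzero $c_n\perp a_n$ such that any two coordinates that agree in $a_n$ differ in $c_n$. A generic vector of $a_n^\perp$ has this property. Rescale so that the norms $\|c_n\|$ are distinct.

Let $\pi_n$ be the orthogonal projection onto $a_n^\perp$, and write $s=\langle a_n,x\rangle$ and $y=\pi_nx-s^2c_n$. For a fixed large $k$, define
$$\psi_n(x)=\begin{cases}s^6\phi_{n,k}(y/s^3)&\text{if }s>0,\\0&\text{if }s\le0,\end{cases}\qquad\psi=\sum_{n\in\mathcal N}\psi_n.$$
These functions are semialgebraic, and $C^2$ away from $0$. On the support of $\psi_n$, as $x\to0$,
$$x=\|x\|a_n+\|x\|^2c_n+O(\|x\|^3).\tag{9}$$
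The pairs $(Pa_n,Pc_n)$ are distinct for distinct $(P,n)$. Hence the supports of the functions $\psi_n\circ P$ are pairwise disjoint in a punctured neighbourhood of $0$.

On $\{\|y\|\le\rho\}$, the function $(y,\rho)\mapsto\rho^2\phi_{n,k}(y/\rho)$ has first derivatives $O(\rho)$ and bounded second derivatives. Taking $\rho=s^3$ and applying the chain rule, we obtain on the support of $\psi_n$
$$\nabla\psi_n(x)=O(s^3),\qquad\nabla^2\psi_n(x)=\nabla^2\phi_{n,k}(y/s^3)\circ\pi_n+O(s).$$
So $\varphi$ is $C^{1,1}$ near $0$. Since $n\circ\pi_n=n$, estimate (8) places $\overline\partial^2\varphi(0)$ within $\epsilon$ of $K_0$ when $k$ is large.

Along the curve $sa_n+s^2c_n$, the Hessian of $\varphi$ tends to $q_0+n$. Outside the supports it equals $q_0$. By (9), differences of coordinates on the supports are bounded below in absolute value by a positive multiple of $s^2$. The limiting quotients therefore equal $\gamma_b$ again, and Lemma 2.1 and (7) apply. □

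We next choose the forms to which Proposition 3.1 will be applied.

**Lemma 3.2.** *Let $\mathcal K$ be a set of forms on a space $W\oplus\mathbb Re$. Suppose that $q[e]<0$ for all $q\in\mathcal K$. Suppose also that, for every nonzero $w\in W$, there is $t\in\mathbb R$ such that $q[w+te]>0$ for all $q\in\mathcal K$. Then $\operatorname{co}\mathcal K$ is nondegenerate.*

**Proof.** Both assumptions pass to the convex hull. If $w+t_0e$ lies in the kernel of $q\in\operatorname{co}\mathcal K$, then $q[w+te]=(t-t_0)^2q[e]\le0$ for all $t$. This forces $w=0$, and then $t_0=0$. □

**Lemma 3.3.** *Let $\mathcal V$ be a nonempty finite set of pairwise nonproportional unit vectors in a Euclidean space $W$, and let $\nu>0$. On $W\oplus\mathbb Re$, put*
$$\begin{aligned}q_0[w+te]&=\|w\|^2-t^2,\\ n_v[w+te]&=\beta\big(\|w\|^2-\langle v,w\rangle^2\big)-\nu\big(\langle v,w\rangle-2t\big)^2,\qquad v\in\mathcal V.\end{aligned}\tag{10}$$
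*Each $n_v$ is degenerate. For large $\beta$, the set $\{q_0\}\cup\{q_0+n_v\mid v\in\mathcal V\}$ satisfies the assumptions of Lemma 3.2.*

**Proof.** The vector $v+e/2$ lies in the kernel of $n_v$, and all the forms in the set are negative at $e$.

Let $\theta\in(0,\pi/2]$ be a lower bound for the angles between the lines $\mathbb Rv$, and take $\beta\ge4\nu/\sin^2(\theta/2)$. Given $w\ne0$, choose $v$ maximizing $|\langle v,w\rangle|$ and put $t=\langle v,w\rangle/2$. Then $q_0[w+te]\ge\frac34\|w\|^2$ and $n_v[w+te]\ge0$. Every other line $\mathbb Rv'$ makes an angle of at least $\theta/2$ with $w$, so
$$n_{v'}[w+te]\ge\big(\beta\sin^2(\theta/2)-4\nu\big)\|w\|^2\ge0.\qquad\square$$

## 4. The types for which nondegeneracy is inherited

We begin with the favourable case.

**Lemma 4.1.** *Let $F$ be diagonally nondegenerate at $Z$. Suppose that $q_0|_{V_0}$ is definite, and that every block whose sign $\varepsilon_b$ is opposite to that of $q_0|_{V_0}$ has size $2$. Then $\overline\partial^2F(Z)$ is nondegenerate.*

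**Proof.** Replacing $F$ by $-F$ if necessary, assume that $q_0|_{V_0}$ is positive. Let $\sigma$ be the product of the transpositions of the negative blocks. Its $(-1)$-eigenspace $V_-$ is the sum of the corresponding spaces $V_b$. By Lemma 2.3, every $q\in K$ is negative definite on $V_-$ and positive definite on $V_+=V_-^\perp$.

Let $\mathbf S_-$ be the sum of the spaces $\mathbf S_b$ of the negative blocks, and let $\mathbf S_+$ be its orthogonal complement in $\mathbf S(\delta)$. For $O\in\mathbf O(\delta)$, we have $d_O\mathbf S_\pm\subset V_\pm$. Given the signs of the $\Gamma_{ij}$, each form (4) is positive definite on $\mathbf S_+$ and negative definite on $\mathbf S_-$. Convex combinations keep these properties, and are therefore nondegenerate on $\mathbf S(\delta)$. Lemma 2.1 accounts for $\mathbf S(\delta)^\perp$. □

The next two lemmas share a setup. Fix a type and a block $b$ with $m_b\ge2$. After a change of sign, we may assume $\varepsilon_b=1$. Choose an invariant form $q_0$ of this type whose eigenvalues are all $\pm1$. The hypotheses will provide a unit eigenvector $e\in V_0$ for $-1$.

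We shall choose a $\mathbf P(\delta)$-invariant subspace $W$ of the eigenspace for $1$, an invariant set $\mathcal V\subset W$ as in Lemma 3.3, and a number $\nu$. We extend the forms $n_v$ to $\mathbb R^m$ by orthogonal projection onto $W\oplus\mathbb Re$, and take $\mathcal N=\{n_v\mid v\in\mathcal V\}$. For large $\beta$, the compact set $K_0$ is nondegenerate by Lemmas 3.2 and 3.3. For small $\epsilon$, Proposition 3.1(b) then gives a semialgebraic, diagonally nondegenerate function of the prescribed type. It remains in each case to find a degenerate element of $\widetilde K_0$.

**Lemma 4.2.** *Consider a type with a block $b$ of size $k\ge3$, for which $q_0|_{V_0}$ has an eigenvalue of sign $-\varepsilon_b$. There is a semialgebraic $F$ of this type, diagonally nondegenerate at $Z$, such that some element of $\overline\partial^2F(Z)$ has a kernel of dimension at least $M=\binom{k-1}2$.*

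**Proof.** Number the indices of the block $1,\dots,k$. Take $W=V_b$ and $\nu=4M/3$, and let $\mathcal V$ be the $\mathbf P(\delta)$-orbit of
$$v=(2e_1-e_2-e_3)/\sqrt6.$$
Since $-v$ is not in this orbit, its elements are pairwise nonproportional.

For $2\le j<l\le k$, let $O_{jl}^\pm\in\mathbf O(\delta)$ be the identity outside the block. In the block, its first three columns are
$$u^\pm,\qquad\frac{e_1+u^\mp}{\sqrt2},\qquad\frac{e_1-u^\mp}{\sqrt2},\qquad\text{where }u^\pm=\frac{e_j\pm e_l}{\sqrt2},$$
and its other columns are the unused coordinate vectors. Write $d_{jl}^\pm$ for the corresponding map $d_O$. The form
$$Q=Q_0+\frac1{2M}\sum_{2\le j<l\le k}\big(n_v\circ d_{jl}^++n_v\circ d_{jl}^-\big)\tag{11}$$
belongs to $\widetilde K_0$.

Let $H\in\mathbf S_b$ have zero diagonal and zero first row. Such matrices form a space of dimension $M$, and they satisfy
$$d_{jl}^\pm H=\pm H_{jl}\big(e_1-\tfrac12e_2-\tfrac12e_3\big)=\pm\sqrt{3/2}\,H_{jl}\,v.$$
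Let $H'\in\mathbf S(\delta)$ be arbitrary. The number $t'=\langle e,d_OH'\rangle$ does not depend on $O\in\mathbf O(\delta)$. Since $v$ lies in the kernel of the term with coefficient $\beta$ in (10),
$$n_v(d_{jl}^\pm H,d_{jl}^\pm H')=\mp\nu\sqrt{3/2}\,H_{jl}\big(\langle v,d_{jl}^\pm H'\rangle-2t'\big).$$
Moreover,
$$\sqrt6\,\langle v,d_{jl}^\pm H'\rangle=3\langle H'u^\pm,u^\pm\rangle-(H'_{11}+H'_{jj}+H'_{ll}),$$
so that $\langle v,d_{jl}^+H'-d_{jl}^-H'\rangle=\sqrt6\,H'_{jl}$. Substituting in (11), we get
$$Q(H,H')=\langle H,H'\rangle-\frac{3\nu}{2M}\sum_{j<l}H_{jl}H'_{jl}=\Big(1-\frac{3\nu}{4M}\Big)\langle H,H'\rangle=0.$$
Thus all these matrices $H$ lie in the kernel of $Q$. □

**Lemma 4.3.** *Consider a type with a block of size $2$, for which $q_0|_{V_0}$ is indefinite. There is a semialgebraic $F$ of this type, diagonally nondegenerate at $Z$, such that $\overline\partial^2F(Z)$ contains a degenerate form.*

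**Proof.** Let $b$ be this block, let $\alpha$ be a unit vector spanning $V_b$, and let $e'\in V_0$ be a unit eigenvector of $q_0$ for $1$. Take $W=\mathbb R\alpha\oplus\mathbb Re'$, $\nu=2$ and $\mathcal V=\{v_1,v_2,v_3\}$, where
$$v_1=(e'+\alpha)/\sqrt2,\qquad v_2=(e'-\alpha)/\sqrt2,\qquad v_3=-e'.$$
Let $R$ be the rotation through $\pi/4$ in block $b$, and set
$$Q=Q_0+\tfrac12\big(n_{v_1}\circ d_{\mathrm I}+n_{v_3}\circ d_R\big)\in\widetilde K_0.$$
For $H=\operatorname{diag}(r\alpha+re'+te)$, we have $d_RH=re'+te$. Therefore
$$Q[H]=2r^2-t^2-(\sqrt2\,r-2t)^2-(r+2t)^2=-r^2+4(\sqrt2-1)rt-9t^2,$$
which is negative definite in $(r,t)$.

Both $Q$ and $Q_0$ split along $\mathcal E=\mathbf S_b\oplus\operatorname{diag}(\mathbb Re'\oplus\mathbb Re)$ and its orthogonal complement. On $\mathcal E$, the form $Q_0$ has one negative eigenvalue and $Q$ has at least two. Hence the segment $[Q_0,Q]\subset\widetilde K_0$ contains a degenerate form. □

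These lemmas cover every type.

**Theorem 4.4.** *Fix $Z\in\mathbf S(m)$ and a type. The following are equivalent.*

*(i) The set $\overline\partial^2F(Z)$ is nondegenerate for every spectral $F$ that is diagonally nondegenerate at $Z$ and has this type.*

*(ii) The same holds for every such $F$ that is semialgebraic.*

*(iii) Either all eigenvalues of $Z$ are simple, or $q_0|_{V_0}$ is definite and every block of the opposite sign has size $2$.*

**Proof.** Clearly (i) implies (ii). If the eigenvalues are simple, then $\overline\partial^2F(Z)|_{\mathbf S(\delta)}$ is identified with $K$ by Lemma 2.1. Together with Lemma 4.1, this shows that (iii) implies (i).

Suppose that (iii) fails. If $q_0|_{V_0}$ is definite, some block of the opposite sign has size at least $3$, and Lemma 4.2 applies. If it is indefinite, any block of size at least $2$ satisfies the hypotheses of Lemma 4.2 or of Lemma 4.3. In both cases (ii) fails. □

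For $m\le2$, condition (iii) always holds. For $m\ge3$, it fails for some type as soon as $Z$ has a multiple eigenvalue.

## 5. The rank of the Clarke Hessians

At a scalar matrix, the kernel found in Lemma 4.2 has codimension at most $2m-1$. We now show that this order of magnitude cannot be lowered. We write $E_k$ for the $k$th elementary symmetric polynomial. The first lemma is a classical property of Gårding's cones [11].

**Lemma 5.1.** *If $E_1,\dots,E_\kappa$ are positive at $\mu\in\mathbb R^n$, then deleting at most $\kappa-1$ coordinates of $\mu$ leaves a positive sum.*

**Proof.** Delete one coordinate $a$, and let $E'_j$ be the values at the remaining vector, with $E'_0=1$. By induction, it suffices to show that $E'_1,\dots,E'_{\kappa-1}$ are positive.

Otherwise, take the first $j<\kappa$ with $E'_j\le0$. Positivity of $E_j(\mu)$ and $E_{j+1}(\mu)$ gives
$$aE'_{j-1}>-E'_j\ge0,\qquad E'_{j+1}>-aE'_j.$$
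Thus $a>0$ and $E'_{j-1}E'_{j+1}>(E'_j)^2$, contrary to Newton's inequalities. □

**Lemma 5.2.** *Let $Z$ be scalar, let $m\ge2$, and let $K$ be nondegenerate with $\varepsilon_1=1$. For $q\in K$, let $A$ be the self-adjoint operator of $q|_{V_1}$. Then $\operatorname{Tr}(AG)>0$ for every self-adjoint operator $G$ on $V_1$ such that*
$$0\preceq G\preceq\mathrm I,\qquad\operatorname{rank}(\mathrm I-G)<\lfloor m/2\rfloor.$$

**Proof.** Put $\kappa=\lfloor m/2\rfloor$, and let $\mu$ be the vector of eigenvalues of $A$. For $1\le k\le\kappa$, consider
$$\omega=(e_1-e_2)\wedge\dots\wedge(e_{2k-1}-e_{2k})\in\Lambda^kV_1.$$
For any permutation $P$, the factors of $P\omega$ span the $(-1)$-eigenspace of a product of disjoint transpositions. By Lemma 2.3, $q$ is positive definite on this space. The Gram determinant $\langle(\Lambda^kA)P\omega,P\omega\rangle$ is therefore positive.

The representation $\Lambda^kV_1$ of the symmetric group is absolutely irreducible [10, Proposition 3.12]. By Schur's lemma, the average of the orthogonal projections onto the lines $\mathbb RP\omega$ is a positive multiple of the identity. Averaging the Gram determinants over $P$ thus gives
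$$E_k(\mu)=\operatorname{Tr}\Lambda^kA>0,\qquad1\le k\le\kappa.$$

For an orthogonal projection $\Pi$ of rank $r$, the number $\operatorname{Tr}(A\Pi)$ is at least the sum of the $r$ smallest eigenvalues of $A$. By Lemma 5.1, it is positive when $\Pi$ has corank less than $\kappa$. The spectral decomposition of $G$ expresses it as a convex combination of such projections. □

**Theorem 5.3.** *Let $m\ge3$.*

*(a) If a spectral function $F$ is diagonally nondegenerate at $Z\in\mathbf S(m)$, every element of $\overline\partial^2F(Z)$ has rank at least $\lfloor m/2\rfloor+1$.*

*(b) For every scalar $Z$, there is a semialgebraic spectral function $F$, diagonally nondegenerate at $Z$, such that some element of $\overline\partial^2F(Z)$ has rank at most $2m-1$. Its gradient is nevertheless bi-Lipschitz near $Z$.*

**Proof.** (a) Put $\kappa=\lfloor m/2\rfloor$, and let $Q\in\overline\partial^2F(Z)$. If $Z$ is not scalar, Lemma 2.1 gives
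$$\operatorname{rank}Q\ge\dim\mathbf S(\delta)^\perp\ge m-1\ge\kappa+1.$$

Let $Z$ be scalar, and assume without loss of generality that $\varepsilon_1=1$. If $q_0|_{V_0}$ is positive, Lemma 4.1 gives full rank. Otherwise every $q\in K$ is negative at $(1,\dots,1)$, since averaging over permutations does not change this value. By (4), $Q[\mathrm I]<0$. It is then enough to show that $Q$ has at least $\kappa$ positive eigenvalues.

Suppose that it does not. Then $Q\le0$ on a subspace $\mathcal U\subset\mathbf S_1$ of codimension less than $\kappa$ in $\mathbf S_1$. Let $\Pi$ be the orthogonal projection of $\mathbf S_1$ onto $\mathcal U$, and let $(H_a)$ be an orthonormal basis of $\mathcal U$.

Consider any form $T$ given by (4). The adjoint of $d_O:\mathbf S_1\to V_1$ is the isometry $w\mapsto O\star\operatorname{diag}w$. Hence $G=d_O\Pi d_O^*$ satisfies the hypotheses of Lemma 5.2. As all the $\Gamma_{ij}$ are positive,
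$$\sum_aT[H_a]\ge\sum_aq[d_OH_a]=\operatorname{Tr}(AG)>0.$$
Taking convex combinations gives $\sum_aQ[H_a]>0$, a contradiction.

(b) Apply Lemma 4.2 with $k=m$. The resulting form has rank at most
$$\binom{m+1}2-\binom{m-1}2=2m-1.$$
By Clarke's inverse function theorem, $\nabla s_F$ is bi-Lipschitz on a ball centred at $z$. This ball is invariant under all permutations, so (3) shows that $\nabla F$ is bi-Lipschitz near $Z$. □

Finally, the Clarke Hessians of $s_F$ do not even determine whether a loss of rank occurs.

**Corollary 5.4.** *For $m\ge3$, there are spectral functions $F_1,F_2$ on $\mathbf S(m)$, $C^{1,1}$ near $0$ and with zero gradient there, such that*
$$\overline\partial^2s_{F_1}(0)=\overline\partial^2s_{F_2}(0),$$
*while $\overline\partial^2F_1(0)$ contains a form of rank at most $2m-1$ and $\overline\partial^2F_2(0)$ is nondegenerate.*

**Proof.** Take $Z=0$ and the forms $q_0,n_v$ used in Lemma 4.2. Put $L=1+\beta$ and $q_1[w+te]=L\|w\|^2-t^2$. Let $K$ be the convex hull of $q_0$, $q_1$ and the forms $q_0+n_v$. Since $q_1\ge q_0$ and $q_1[e]<0$, this invariant set satisfies the assumptions of Lemma 3.2.

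Apply Proposition 3.1(a) twice with $K_0=K$. The base form $q_0$ gives $F_1$, and the base form $q_1$ gives $F_2$. The set $\overline\partial^2F_1(0)$ contains the form (11).

By (7), $\overline\partial^2F_2(0)$ is the convex hull of the forms
$$T[U+t\operatorname{diag}e]=q[d_OU+te]-L\|d_OU\|^2+L\|U\|^2,\qquad U\in\mathbf S_1,$$
where $q\in K$ and $O\in\mathbf O(m)$. They are all negative at $\operatorname{diag}e$.

Given $U\ne0$, choose $t$ such that $q[\lambda(U)+te]>0$ for all $q\in K$. The function $w\mapsto q[w+te]-L\|w\|^2$ is concave on $V_1$. By Birkhoff's theorem, $d_OU$ is a convex combination of permutations of $\lambda(U)$. Since $K$ is invariant,
$$T[U+t\operatorname{diag}e]\ge\min_Pq[P\lambda(U)+te]>0.$$
Lemma 3.2 now shows that $\overline\partial^2F_2(0)$ is nondegenerate. □
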